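# Local Minima Are Enough: Overparameterized Contrastive Learning Recovers Latent Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for contrastive learning describe global minimizers of a nonconvex loss, whereas training can only be expected to find local ones. We close this gap for the von Mises–Fisher (vMF) model of positive pairs. Once the embedding dimension exceeds an explicit threshold, every second-order stationary point of InfoNCE recovers the latent variables exactly, up to a linear isometry. This holds for any number of negatives. For uniform latents and many negatives, the threshold is linear in the latent dimension and polynomial in the inverse temperature. Without extra dimensions the statement is false: a local minimizer can be uncorrelated with the latents. The proof rests on a rigidity inequality that bounds the distance to an isometry by the excess loss. It needs only a local diversity condition, which allows nonuniform marginals and, for the support-corrected loss, positive pairs of arbitrarily short range. We also treat a learned temperature and derive convergence guarantees for training. Finally, for a completely arbitrary sampling mechanism, we show that second-order stationary points in dimension $d$ are within $O(1/d)$ of the global optimum.

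## 1 Introduction

Contrastive learning trains an encoder to tell related observations from unrelated ones (van den Oord et al., 2018; Chen et al., 2020). One explanation of its success is that it inverts the process that generated the data. Zimmermann et al. (2021) proved this for uniform latents on a sphere with vMF positive pairs: every global minimizer of InfoNCE is an orthogonal transformation of the latents. Zaliaduonis et al. (2026) showed that recovery can fail when positive pairs have restricted support. Their support-corrected loss makes isometries optimal again, but it need not single them out.

These results leave open which solution training finds. The loss is nonconvex even when the encoder ranges over all measurable maps, and a theorem about global minimizers says nothing about other points where descent may stop. Reizinger et al. (2025) count learning dynamics among the main gaps between identifiability theory and practice.

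The gap is real. We show that in the model of Zimmermann et al., with matching latent and embedding dimensions, InfoNCE can have a local minimizer from which a linear probe recovers nothing. Our main result is that **overparameterizing the embedding removes every such point**. For latents on $\mathbb S^{k-1}$, concentration $\kappa$, temperature $1/\kappa$ and infinitely many negatives, it suffices that the embedding dimension satisfy

$$d\ \ge\ C\,k\,(1+\kappa)^4(1+\kappa/k)^7 .$$

Every second-order stationary point then has the form $z\mapsto Az$ with $A^\top A=I_k$. The extra dimensions supply descent directions and are unused at the end, so $k$ need not be known exactly.

Our contributions are the following.

- We introduce a **local diversity condition** and prove under it that the excess loss controls the distance to an isometry, uniformly in $d$ (Theorem 4.2).
- We prove that all second-order stationary points are isometries when $d$ is large (Theorem 4.3), and that this can fail for $d=k$ (Theorem 4.5).
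- We extend exact recovery to a learned temperature (Theorem 4.6), and prove near-optimality of stationary points for arbitrary sampling (Theorem 4.7).
- We prove recovery by gradient flow on finite latent sets, and by stagewise training from samples (Section 5).

## 2 Related Work

**Identifiability in Contrastive Learning.** Recovery guarantees go back to nonlinear independent component analysis (Hyvärinen & Morioka, 2016). The results of Zimmermann et al. (2021), von Kügelgen et al. (2021), Rusak et al. (2025) and Zaliaduonis et al. (2026) concern global optima. Klindt et al. (2026) and Nicollier et al. (2026) prove approximate recovery for distribution-matching objectives, assuming a nearly optimal loss. Nielsen et al. (2025) show that a small Kullback–Leibler divergence does not in general force similar representations, and Nielsen et al. (2026) obtain bounds from a distance between logits. To our knowledge, no earlier result identifies the latents from local optimality of InfoNCE over nonlinear encoders.

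**Landscapes of Contrastive Losses.** Existing analyses treat linear encoders (Tian, 2022; Ziyin et al., 2023), shallow networks on sparse-coding data (Wen & Li, 2021), or the supervised loss with finitely many classes (Behnia & Thrampoulidis, 2024).

**Low-Rank Optimization.** InfoNCE is a convex function of the Gram kernel of the embedding, so it is a factorized problem in the sense of Burer & Monteiro (2003). Mei et al. (2017) prove an $O(1/d)$ optimality gap for linear objectives, and Theorem 4.7 adapts their argument. Zhang (2022) excludes spurious second-order points for smooth, strongly convex objectives once the rank exceeds the true rank by roughly the squared condition number. That theorem does not apply here: embeddings have unit norm, the softmax is not strongly convex, and its weights vary exponentially in $\kappa$. We take from this literature the idea of averaging the Hessian over Gaussian directions built from the ground truth (McRae & Boumal, 2024; Criscitiello et al., 2026).

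**Rigidity.** Fitting isometries locally and patching them together is a familiar strategy in elasticity (Friesecke et al., 2002). Related local-to-global arguments appear in localization (Javanmard & Montanari, 2013). We need a fourth-moment version that holds for measurable maps, is independent of the target dimension, and tolerates an unknown additive constant for each anchor.

## 3 Preliminaries

### 3.1 Contrastive Learning Framework

Latents lie in $\mathcal Z=\mathbb S^{k-1}$, $k\ge2$, whose uniform law is $\sigma$. Observations are $x=g(z)$ with $g$ measurable and injective. An encoder $f$ takes values in $\mathbb S^{d-1}$, and $h=f\circ g$ is the *recovery map*. It may be any measurable map. An *isometry* is a matrix $A\in\mathbb R^{d\times k}$ with $A^\top A=I_k$.

For a pair $(z,z')$ we write
$$t=z\cdot z',\qquad s=h(z)\cdot h(z').$$
Throughout, $C$ and $c$ denote positive universal constants.

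### 3.2 Sampling Mechanism

An anchor $z$ is drawn from a law $\mu$. Given $z$, we independently draw a positive $z_0\sim P_z$ and negatives $z_1,\dots,z_M\sim K_z$. The law of $(z,z_0)$ is $P$. The mechanism is *vMF with concentration $\kappa>0$* if

$$P_z(dz')\ \propto\ e^{\kappa z\cdot z'}K_z(dz'). \tag{1}$$

We then put $W=\sup_{z,z'} \frac{dP_z}{dK_z}(z')\le e^{2\kappa}$.

The *uniform model* of Zimmermann et al. is the case $\mu=K_z=\sigma$. Taking $K_z=\mu$ gives standard InfoNCE on an arbitrary population, with positives drawn from that population using vMF weights. Taking $K_z$ uniform on a set that depends on $z$ gives support-corrected InfoNCE as in Zaliaduonis et al. (2026).

### 3.3 Local Diversity Condition

The diversity condition of Zaliaduonis et al. asks that $\mu\ll P_z$, so that one augmentation can reach every part of the latent space. We ask only that views vary in all directions locally and that the resulting neighborhoods be connected.

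Let $(Y,Z)$ be a random pair with $Z\in\mathcal Z$ and $Y$ in a standard Borel space. Think of $Y$ as a source and $Z$ as a view of it. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$, and let $Y'$ be a conditionally independent copy of $Y$ given $Z$.

**Definition 3.1 (Local Diversity).** The law $P$ is *locally diverse* with constants $b\ge1$, $\lambda>0$ and $\gamma\in(0,1]$ if some such pair satisfies:

- **(D1) Comparison.** The law of $(Z,Z')$ is at most $bP$, and each marginal of $P$ is at most $b$ times the law of $Z$.
- **(D2) Spread.** $\operatorname{Cov}(Z\mid Y,Y')\succeq\lambda I_k$ almost surely.
- **(D3) Connectivity.** $\operatorname{Var}\mathbb E[\varphi(Z)\mid Y]\le(1-\gamma)\operatorname{Var}\varphi(Z)$ for all square-integrable $\varphi$.

We also set
$$\Theta=\operatorname*{ess\,sup}_y\ \sup_{|u|=1}\ \mathbb E[(u\cdot Z)^4\mid Y=y]^{1/2},\qquad \chi=\Theta/\lambda .$$
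This adds no assumption, since $1\le\chi\le1/\lambda$ always. Mechanisms that freeze a latent coordinate, which are the failure cases of Zaliaduonis et al., are not locally diverse.

### 3.4 InfoNCE as Cross-Entropy Minimization

With inverse temperature $\beta=1/\tau$, the loss is
$$\mathcal L(h)=\mathbb E\Big[-\beta s(z,z_0)+\log\sum_{i=0}^Me^{\beta s(z,z_i)}\Big].$$
For $M=\infty$, the sum is replaced by $\int e^{\beta s(z,z')}K_z(dz')$.

Both cases have a common form. For $M<\infty$, let the *context* $\xi$ consist of the anchor and the randomly shuffled list of $M+1$ candidates, and let $K_\xi$ be uniform on that list. For $M=\infty$, let $\xi=z$ and $K_\xi=K_z$. Let $P_\xi$ be the law of the positive given $\xi$, and let $Q_\xi\propto e^{\beta s}K_\xi$ be the model's prediction. Up to an additive constant,

$$\mathcal L(h)=\mathbb E_\xi\Big[-\beta\int s\,dP_\xi+\log\int e^{\beta s}\,dK_\xi\Big]. \tag{2}$$

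Under (1), Bayes' rule gives $P_\xi\propto e^{\kappa t}K_\xi$. Hence the excess of $\mathcal L(h)$ over the loss of an isometry at $\beta=\kappa$ is
$$\mathcal E(h)=\mathbb E_\xi\,\mathrm{KL}(P_\xi\|Q_\xi).$$

### 3.5 Stationarity and Inductive Bias

For bounded measurable $v:\mathcal Z\to\mathbb R^d$, let $\mathcal L'(h;v)$ and $\mathcal L''(h;v)$ be the first two derivatives at $\epsilon=0$ of the loss of $(h+\epsilon v)/|h+\epsilon v|$.

**Definition 3.2 (Stationarity).** The map $h$ is *second-order stationary* if $\mathcal L'(h;v)=0$ and $\mathcal L''(h;v)\ge0$ for all such $v$. Its *stationarity defect* $\Delta(h)$ is the least $\Delta\ge0$ such that
$$|\mathcal L'(h;v)|\le\Delta\|V\|_F,\qquad \mathcal L''(h;v)\ge-\Delta\|V\|_F^2$$
for all perturbations $v(z)=V_1z+V_2h(z)$, where $V=(V_1,V_2)\in\mathbb R^{d\times(k+d)}$.

A local minimizer in the uniform norm is second-order stationary, and a second-order stationary map has $\Delta(h)=0$. The defect tests only a finite-dimensional family of perturbations. It therefore specifies the inductive bias that our main theorem uses: the architecture must be able to perturb its output by linear functions of $g^{-1}(x)$ and of the output itself.

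## 4 Theoretical Results

Unless a statement says otherwise, we assume:

- **(A1)** the sampling mechanism satisfies (1);
- **(A2)** the temperature is matched, $\beta=\kappa$;
- **(A3)** $P$ is locally diverse;
- **(A4)** $d\ge k$ and $1\le M\le\infty$.

### 4.1 Reconstruction at Stationary Points

We first verify (A3) in three settings.

**Lemma 4.1 (Locally Diverse Mechanisms).** Assume (A1) only.

1. The uniform model is locally diverse with
$$b=2,\qquad \lambda=\frac{ck}{(k+\kappa)^2},\qquad \gamma=\frac{ck}{k+\kappa},\qquad \chi\le C(1+\kappa)\Big(1+\frac\kappa k\Big).$$
2. If $K_z=\mu$ and $\mu$ is not supported in an affine hyperplane, local diversity holds with $b=e^{2\kappa}$, $\gamma=1$ and $\lambda=\lambda_{\min}(\operatorname{Cov}\mu)$.
3. If $\mu=\sigma$ and $K_z$ is uniform on a cap of any fixed positive radius around $z$, local diversity holds with some constants.

*Proof.* See Appendix A.2. ∎

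With a sufficiently large universal constant $C_0\ge1$, define
$$R=C_0\,(1+\kappa)\Big(1+\frac WM\Big)\frac{b^2\chi^3}{\lambda\gamma^2}.$$
This number does not depend on $d$.

**Theorem 4.2 (Rigidity).** For every measurable $h:\mathcal Z\to\mathbb S^{d-1}$ there is an isometry $A$ with
$$\kappa^2\,\mathbb E_{(z,z')\sim P}\big[\,|h(z)-Az|^4+|h(z')-Az'|^4\,\big]\ \le\ R\,\mathcal E(h).$$

*Proof.* See Appendix A.3. ∎

*Proof sketch.* A small excess loss makes $s-t$ nearly constant for each anchor. Regressing $h$ on $z$ over the views of one source then produces a local isometry. By (D2), sources that share a view have similar isometries. By (D3), all of these are close to a single one.

In particular, the global minimizers are exactly the isometries. By Lemma 4.1(3), the support-corrected loss therefore identifies the latents even when positives lie in arbitrarily small caps, where $\mu\ll P_z$ fails.

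**Theorem 4.3 (Stationary Points Recover the Latents).** If $d\ge k+512(R+\kappa^2)$, then every measurable $h$ satisfies
$$\mathcal E(h)\ \le\ 4k\,\Delta(h).$$
In particular, if $h$ is second-order stationary, then $h(z)=Az$ almost everywhere under both marginals of $P$, for some isometry $A$.

*Proof.* See Appendix A.4. ∎

*Proof sketch.* Take $A$ from Theorem 4.2. We move the decoding error $z-A^\top h(z)$ into the $d-k$ directions orthogonal to the range of $A$, using a Gaussian matrix. At a critical point, each direction contributes negative curvature at least proportional to $\mathcal E(h)$. The opposing terms do not grow with $d$, and they are quartic in $h-Az$. Theorem 4.2 bounds them by a fixed multiple of the same divergence, so the negative curvature dominates when $d$ is large.

In the uniform model, Jensen's inequality gives $W\le e^\kappa$. Inserting Lemma 4.1(1) yields the following.

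**Corollary 4.4 (Uniform Model).** In the uniform model with $\tau=1/\kappa$, every second-order stationary point is an isometry almost everywhere as soon as
$$d\ \ge\ C\,k\,(1+\kappa)^4\Big(1+\frac\kappa k\Big)^7\Big(1+\frac{e^\kappa}M\Big).$$

At a fixed temperature, a constant factor of overparameterization thus suffices, even with a single negative. The linear dependence on $k$ is optimal, since an isometry needs $d\ge k$.

### 4.2 Failure Without Overparameterization

**Theorem 4.5 (A Spurious Local Minimizer).** Consider the uniform model with $k=d=2$ and $M=\infty$. For all sufficiently large $\kappa$, the map
$$h_0(\cos\theta,\sin\theta)=(\cos2\theta,\sin2\theta)$$
is a local minimizer of $\mathcal L$ in the uniform norm. It satisfies $\mathcal E(h_0)>0$ and $\operatorname{Cov}(h_0(z),z)=0$.

*Proof.* See Appendix A.5. ∎

*Proof sketch.* The output of $h_0$ is uniform, so no perturbation improves the uniformity term. A Fourier expansion shows that no small perturbation improves alignment.

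Here the sampling has full support, the temperature is correct, and the encoder is unrestricted. These conditions identify the global minimizers, but they do not make local search reliable.

### 4.3 Relaxing the Model

The concentration $\kappa$ is usually unknown. A common remedy is to learn $\beta$ subject to a cap $\beta\le\bar\beta$ (Radford et al., 2021). Call a pair $(h,\beta)$ with $0<\beta\le\bar\beta$ *stationary* if $h$ is second-order stationary at $\beta$ and either $\partial_\beta\mathcal L=0$, or $\beta=\bar\beta$ and $\partial_\beta\mathcal L\le0$. Every joint local minimizer is stationary.

**Theorem 4.6 (Learned Temperature).** Drop (A2). In the setting of Lemma 4.1(2), suppose that
$$\bar\beta\ge\kappa\qquad\text{and}\qquad d\ge \frac{Ce^{6\kappa}(1+\bar\beta)^3}{\kappa\lambda}.$$
Then every stationary pair satisfies $h(z)=\sqrt{\kappa/\beta}\,Az+c_0$ for $\mu$-almost every $z$, with an isometry $A$ and a constant vector $c_0$.

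*Proof.* See Appendix A.6. ∎

Without (1) there may be no isometric minimizer. Overparameterization still rules out stationary points of high loss.

**Theorem 4.7 (Arbitrary Sampling).** Drop (A1)–(A4), and let $\mu$, $P_z$, $K_z$, $M$, $\beta$ and $d\ge2$ be arbitrary. If $h$ is second-order stationary, then
$$\mathcal L(h)\ \le\ \mathcal L(h^*)+\frac{2\beta+1.2\,\beta^2}{d-1}$$
for every measurable $h^*$ into a unit sphere of any finite dimension.

*Proof.* See Appendix A.6. ∎

For $\tau=0.5$ and $d=512$, the values in the CIFAR-10 experiments of Zaliaduonis et al., this gap is below $0.02$ nats.

## 5 Algorithmic Results

### 5.1 Finite Latent Sets

Suppose that $\mu$ is supported on $N$ points, each with its own trainable unit vector.

**Corollary 5.1 (Gradient Flow).** In the setting of Lemma 4.1(2), let $d$ be as in Theorem 4.3. From almost every initial point in $(\mathbb S^{d-1})^N$, Riemannian gradient flow on $\mathcal L$ converges to an isometric copy of the latent points. The dimension threshold has no dependence on $N$ beyond $\lambda$.

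*Proof.* See Appendix A.7. ∎

### 5.2 Training from Samples

Let $\phi$ be a feature map from observations to $\mathbb R^p$ with $|\phi|\le1$. Assume that some unknown matrix $G_\phi$ satisfies
$$\|G_\phi\|_{\rm op}\le B,\qquad \sup_z|G_\phi\,\phi(g(z))-z|\le\eta,$$
where $B\ge1\ge\eta$. If $g$ is a continuous injection into a Euclidean space, rescaled monomials achieve any $\eta>0$ by the Stone–Weierstrass theorem.

We train by appending residual blocks,
$$f_V(x)=\frac{f(x)+V_1\phi(x)+V_2f(x)}{|f(x)+V_1\phi(x)+V_2f(x)|}.$$
Fix a tolerance $\alpha\in(0,1)$ and let $\Lambda=C(1+\kappa)^3$. At each stage, draw $n$ fresh training tuples and compute the empirical gradient $\hat g$ and Hessian $\hat H$ of the loss at $V=0$.

1. If $\|\hat g\|>\alpha$, take $u=-\hat g/\|\hat g\|$.
2. Otherwise, if $\hat H$ has an eigenvalue below $-\alpha$, take a corresponding unit eigenvector $u$ with $\langle\hat g,u\rangle\le0$.
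3. If neither case applies, stop. Otherwise replace $f$ by $f_V$ with $V=(\alpha/\Lambda)u$.

**Theorem 5.2 (Recovery from Any Initialization).** Let $M<\infty$, let $d$ be as in Theorem 4.3, and let $n\ge C\Lambda^4\alpha^{-4}\log(dp\Lambda/(\alpha\delta))$ with $\delta\in(0,1)$. From any initial encoder, with probability at least $1-\delta$, the procedure stops after at most $16\kappa\Lambda^2/\alpha^3$ updates. Its output then satisfies, for some isometry $A$,
$$\mathbb E_{z\sim\mu}|f(g(z))-Az|^4\ \le\ \frac{CkR}{\kappa^2}\,\big(B^2\alpha+\Lambda\eta\big).$$

*Proof.* See Appendix A.7. ∎

The bound separates the two ingredients studied by Zaliaduonis et al. The sampling mechanism determines $R$, and with it the sufficient embedding dimension. The inductive bias determines $B$ and $\eta$, and with them the training cost and the error floor.

## 6 Conclusion

Under local diversity and sufficient overparameterization, local optimality of InfoNCE forces isometric recovery in the vMF model. The hypothesis of global optimality in earlier identifiability theorems can thus be replaced by a condition that local algorithms attain. With matching dimensions, this replacement can fail.

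**Limitations and future work.** The thresholds for exact recovery are sufficient conditions. Their constants and exponents are not optimized, and they exceed practical dimensions. The counterexample shows only that $d=k$ can fail, and we do not know whether the threshold must grow with $\kappa$. Exact recovery uses the vMF form (1), and our bounds are exponential in $\kappa$ for few negatives, for arbitrary marginals and for a learned temperature. Stationarity in the weights of a fixed network implies a small defect only if the network can realize the perturbations of Definition 3.2. We report no experiments.

## Impact Statement

This paper is theoretical. It may help practitioners distinguish failures caused by sampling from failures caused by optimization. We see no risks beyond those of representation learning in general.

## References

- Andrieu, C., Lee, A., Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*.
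- Behnia, T., Thrampoulidis, C. (2024). Supervised contrastive representation learning: landscape analysis with unconstrained features. *ISIT*.
- Burer, S., Monteiro, R. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*
- Chen, T., Kornblith, S., Norouzi, M., Hinton, G. (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- Criscitiello, C., McRae, A., Rebjock, Q., Boumal, N. (2026). Sensor network localization has a benign landscape after low-dimensional relaxation. *Math. Program.* arXiv:2507.15662.
- Friesecke, G., James, R., Müller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*
- Hyvärinen, A., Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.
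- Javanmard, A., Montanari, A. (2013). Localization from incomplete noisy distance measurements. *Found. Comput. Math.*
- Klindt, D., LeCun, Y., Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Lee, J., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M., Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- McRae, A., Boumal, N. (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*
- Mei, S., Misiakiewicz, T., Montanari, A., Oliveira, R. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.
- Nicollier, L., Meinhardt-Llopis, E., Pic, M., Musé, P., Facciolo, G. (2026). Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656.
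- Nielsen, B., Marconato, E., Dittadi, A., Gresele, L. (2025). When does closeness in distribution imply representational similarity? An identifiability perspective. *NeurIPS*.
- Nielsen, B., Marconato, E., Gresele, L., Dittadi, A., Buchholz, S. (2026). Logit distance bounds representational similarity. arXiv:2602.15438.
- Radford, A., et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- Reizinger, P., Balestriero, R., Klindt, D., Brendel, W. (2025). Position: an empirically grounded identifiability theory will accelerate self-supervised learning research. *ICML*.
- Rusak, E., et al. (2025). InfoNCE: identifying the gap between theory and practice. *AISTATS*.
- Tian, Y. (2022). Understanding deep contrastive learning via coordinate-wise optimization. *NeurIPS*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
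- van den Oord, A., Li, Y., Vinyals, O. (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- von Kügelgen, J., et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.
- Wang, T., Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.
- Wen, Z., Li, Y. (2021). Toward understanding the feature learning process of self-supervised contrastive learning. *ICML*.
- Zaliaduonis, J., Putzky, P., Richter, T., Gatidis, S. (2026). The loss is not enough: sampling conditions and inductive bias in contrastive representation learning. arXiv:2606.04280.
- Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.
- Zimmermann, R., Sharma, Y., Schneider, S., Bethge, M., Brendel, W. (2021). Contrastive learning inverts the data generating process. *ICML*.
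- Ziyin, L., Lubana, E., Ueda, M., Tanaka, H. (2023). What shapes the loss landscape of self-supervised learning? *ICLR*.

## Appendix A. Theoretical Results: Proofs

We write $\mathbb E_P$ and $\mathbb E_Q$ for expectation over a context $\xi$ with anchor $z$, followed by $z'\sim P_\xi$ or $z'\sim Q_\xi$. Under $\mathbb E_P$ the pair $(z,z')$ has law $P$. For vector-valued maps, a prime denotes evaluation at $z'$, so that $h=h(z)$ and $h'=h(z')$.

### A.1 Derivatives and Excess Loss

**Lemma A.1 (Derivatives).** Let $a_1=h\cdot v$, $a_2=h'\cdot v'$, $a_3=h'\cdot v$ and $a_4=h\cdot v'$. The first two derivatives of $s$ along the perturbation $v$ are
$$\dot s=a_3+a_4-s(a_1+a_2),$$
$$\tfrac12\ddot s=v\cdot v'-\tfrac s2\big(|v|^2+|v'|^2\big)-(a_1+a_2)(a_3+a_4)+s\big(a_1a_2+\tfrac32a_1^2+\tfrac32a_2^2\big).$$
Moreover,
$$\mathcal L'(h;v)=\beta(\mathbb E_Q-\mathbb E_P)\dot s,\qquad \mathcal L''(h;v)\le\beta(\mathbb E_Q-\mathbb E_P)\ddot s+\beta^2\,\mathbb E_Q\dot s^2 .$$

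*Proof.* Multiply $s+\epsilon(a_3+a_4)+\epsilon^2v\cdot v'$ by
$$|h+\epsilon v|^{-1}=1-\epsilon a_1+\epsilon^2\big(\tfrac32a_1^2-\tfrac12|v|^2\big)+O(\epsilon^3)$$
and by the same expansion at $z'$. This gives $\dot s$ and $\ddot s$. Differentiating (2) gives the formula for $\mathcal L'$, and gives $\mathcal L''=\beta(\mathbb E_Q-\mathbb E_P)\ddot s+\beta^2\mathbb E_\xi\operatorname{Var}_{Q_\xi}\dot s$. All integrands and their derivatives are bounded, so differentiation under the integral is justified. ∎

**Lemma A.2 (Excess Loss Controls Logit Variance).** Assume (1) and $\beta,\kappa\le\bar\beta$. Then $X=\beta s-\kappa t$ satisfies
$$\mathbb E_{z\sim\mu}\operatorname{Var}_{z'\sim P_z}X\ \le\ (1+2W/M)(2+4\bar\beta)\,\mathcal E(h).$$

*Proof.* The function $\ell=\log(dQ_\xi/dP_\xi)=X-\log\int e^XdP_\xi$ satisfies $|\ell|\le4\bar\beta$. We use the inequality $e^x-1-x\ge x^2/(2+|x|)$. It is clear for $x\ge0$, and for $x=-y<0$ it is equivalent to the standard bound $e^{-y}\ge(2-y)/(2+y)$. It gives
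$$\mathrm{KL}(P_\xi\|Q_\xi)=\int(e^\ell-1-\ell)\,dP_\xi\ \ge\ \frac{\operatorname{Var}_{P_\xi}X}{2+4\bar\beta}.$$
This settles the case $M=\infty$.

For finite $M$ we use an argument known from importance resampling (Andrieu et al., 2018). Fix $z$, and put $w_i=(dP_z/dK_z)(z_i)$ and $X_i=X(z,z_i)$. The law $P_\xi$ weights the candidates in proportion to $w_i$, and given $\xi$ the true positive has law $P_\xi$. Therefore
$$\mathbb E\big[\operatorname{Var}_{P_\xi}X\mid z\big]=\frac M2\,\mathbb E\bigg[\frac{w_1(X_0-X_1)^2}{w_0+w_1+\sum_{i\ge2}w_i}\ \bigg|\ z\bigg].$$
Use $w_0+w_1\le2W$, and apply Jensen's inequality to the $w_i$ with $i\ge2$, which have mean one. The right side is at least
$$\frac{M}{2(2W+M-1)}\,\mathbb E\big[w_1(X_0-X_1)^2\mid z\big]=\frac{M}{2W+M-1}\operatorname{Var}_{P_z}X.\qquad∎$$

### A.2 Proofs for Local Diversity

The maps $\varphi(Z)\mapsto\mathbb E[\varphi(Z)\mid Y]$ and $F(Y)\mapsto\mathbb E[F(Y)\mid Z]$ are adjoint, so they have the same norm on centered functions. Hence (D3) is equivalent to each of

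$$\mathbb E(\varphi(Z)-\varphi(Z'))^2\ge2\gamma\operatorname{Var}\varphi(Z)\ \ \forall\varphi,\qquad \mathbb E(F(Y)-F(Y'))^2\ge2\gamma\operatorname{Var}F(Y)\ \ \forall F. \tag{3}$$

For $\theta\in\mathbb R^k$, let $\Psi(\theta)=\int e^{\theta\cdot z}d\sigma$ and $\nu_\theta(dz)=e^{\theta\cdot z}\sigma(dz)/\Psi(\theta)$.

**Lemma A.3 (vMF Moments).** Let $Z\sim\nu_\theta$, where $\theta=r\hat\theta$ with $r\ge0$ and $|\hat\theta|=1$. Put $T=\hat\theta\cdot Z$. Then, for all unit vectors $u$,
$$1-\mathbb ET\ge\frac{k-1}{2(k+r)},\qquad \operatorname{Cov}Z\succeq\frac{ck}{(k+r)^2}I,\qquad \big(\mathbb E(u\cdot Z)^4\big)^{1/2}\le C\Big(\frac1k+\frac{r^2}{k^2}\Big).$$

*Proof.* The density of $T$ is proportional to $(1-x^2)^{(k-3)/2}e^{rx}$. Integration by parts gives, for smooth $\varphi$,
$$\mathbb E\Big[(1-T^2)\frac{d\varphi}{dx}(T)\Big]=\mathbb E\big[\varphi(T)\big((k-1)T-r(1-T^2)\big)\big].$$
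Let $m=\mathbb E(1-T^2)$.

Taking $\varphi(x)=x$ gives $m\ge(k-1)(1-m)-rm$, so $m\ge(k-1)/(k+r)$. The first claim follows because $1-T\ge(1-T^2)/2$.

Taking $\varphi(x)=x-\mathbb ET$ gives
$$m=\operatorname{Cov}\big(T,(k-1)T+rT^2\big)\le(k-1+2r)\operatorname{Var}T,$$
since $x^2$ is 2-Lipschitz on $[-1,1]$. By symmetry, the eigenvalues of $\operatorname{Cov}Z$ are $\operatorname{Var}T$ and $m/(k-1)$. This proves the second claim.

Taking $\varphi(x)=x^3$ gives $(k+2)\mathbb ET^4\le3\mathbb ET^2+r\mathbb E|T|^3$. Thus $y=\|T\|_{L^4}$ satisfies $(k+2)y^2\le3+ry$, whence $y^2\le6/k+r^2/k^2$. The component of $Z$ orthogonal to $\hat\theta$ is $\sqrt{1-T^2}$ times a uniform point of $\mathbb S^{k-2}$, whose coordinates have fourth moment $3/(k^2-1)$. The third claim follows. ∎

**Proof of Lemma 4.1.**

*Part 1.* We use a truncated Hubbard–Stratonovich representation. Put $\rho=2\kappa+\sqrt{2\kappa k}$. Let $Y\in\mathbb R^k$ have density proportional to
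$$\mathbf 1\{|\theta|\le\rho\}\,e^{-|\theta|^2/(2\kappa)}\,\Psi(\theta)^2,$$
and let $Z\sim\nu_Y$ given $Y$. By rotation invariance, $Z$ is uniform.

Completing the square shows that the density of $(Z,Z')$ with respect to $\sigma\otimes\sigma$ is proportional to
$$e^{\kappa z\cdot z'}\ \Pr\big(|\kappa(z+z')+\sqrt\kappa\,\mathsf g|\le\rho\big),\qquad \mathsf g\sim N(0,I_k).$$
By Markov's inequality for $|\mathsf g|^2$, the probability lies in $[1/2,1]$. So the law of $(Z,Z')$ lies between $P/2$ and $2P$, which gives (D1).

Given $(Y,Y')$, the law of $Z$ is $\nu_{Y+Y'}$, and $|Y+Y'|\le2\rho\le C(k+\kappa)$. Lemma A.3 gives (D2).

By the Funk–Hecke formula, the Markov operator of $P$ acts on spherical harmonics of degree $j$ by the Bessel ratio $I_{j+k/2-1}(\kappa)/I_{k/2-1}(\kappa)$. This ratio is positive and decreasing in $j$. The spectral gap is therefore $1-\mathbb ET$, evaluated at $r=\kappa$. Since the law of $(Z,Z')$ is at least $P/2$, the first inequality in (3) holds with $\gamma=(k-1)/(4(k+\kappa))$.

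Finally, Lemma A.3 and $\Theta\le1$ give
$$\Theta\le\min\big\{1,\ C(1/k+\rho^2/k^2)\big\}\le C\,\frac{1+\kappa}{k+\kappa}.$$
Dividing by $\lambda$ bounds $\chi$.

*Part 2.* Take $Y$ constant and $Z\sim\mu$. The density of $P$ with respect to $\mu\otimes\mu$ lies in $[e^{-2\kappa},e^{2\kappa}]$.

*Part 3.* Cover the sphere by finitely many open caps $O_i$, so small that any two points of one cap are within sampling range of each other. Let $Z\sim\sigma$, and let $Y$ be uniform among the indices $i$ with $Z\in O_i$. The law of $(Z,Z')$ has bounded density and is carried by $\bigcup_iO_i\times O_i$, where the density of $P$ is bounded below. This gives (D1). Each nonempty $O_i\cap O_j$ is open in the sphere, so the conditional covariance on it is positive definite. There are finitely many such sets, which gives (D2). The chain $Y\to Y'$ is finite and irreducible because the sphere is connected. This gives (D3). ∎

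### A.3 Proof of the Rigidity Theorem

**Proof of Theorem 4.2.** Let $\pi_y$ be the law of $Z$ given $Y=y$, and set
$$\varepsilon_y^2=\mathbb E_{z\sim\pi_y}\operatorname{Var}_{z'\sim\pi_y}(s-t).$$
A variance is at most the mean square deviation from any constant. Choose that constant to be $\int(s-t)\,dP_z$. Then (D1) and Lemma A.2 give

$$\kappa^2\,\mathbb E\varepsilon_Y^2\le b\,(1+2W/M)(2+4\kappa)\,\mathcal E(h). \tag{4}$$

**Step 1: An isometry for each source.** Fix $y$ and take expectations under $\pi_y$. By (D2) and the law of total covariance, $\Sigma=\operatorname{Cov}(z)\succeq\lambda I$. Define
$$L=\operatorname{Cov}(h,z)\Sigma^{-1},\qquad a(z)=L^\top h(z)-z,\qquad H=L^\top L-I .$$

For fixed $z$, the covariance in $z'$ between $z'$ and $s-t$ equals $\Sigma a(z)$. The coordinates of $\Sigma^{-1/2}(z'-\mathbb Ez')$ are centered and orthonormal, so Bessel's inequality gives
$$\mathbb E|\Sigma^{1/2}a|^2\le\varepsilon_y^2.$$
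Since $\operatorname{Cov}(a,z)=H\Sigma$, a second use of Bessel's inequality gives $\|\Sigma^{1/2}H\Sigma^{1/2}\|_F\le\varepsilon_y$. Also $\mathbb Ezz^\top\preceq\Theta I\preceq\chi\Sigma$. Therefore

$$\mathbb E|a|^2\le\varepsilon_y^2/\lambda,\qquad \mathbb E|Hz|^2\le\chi\|H\Sigma^{1/2}\|_F^2\le\chi\varepsilon_y^2/\lambda . \tag{5}$$

Because $|h|=|z|=1$,
$$|h-Lz|^2=z^\top Hz-2z\cdot a\le|Hz|+2|a| .$$
Write the polar decomposition $L=U_y(I+H)^{1/2}$, with the isometry $U_y$ chosen measurably in $y$. Since $(\sqrt{1+x}-1)^2\le|x|$ for $x\ge-1$,
$$|Lz-U_yz|^2\le z^\top(H^2)^{1/2}z\le|Hz| .$$
Thus $|h-U_yz|^2\le4|Hz|+4|a|$. Square this, apply (5), and average over $y$:

$$\mathcal R:=\mathbb E|h(Z)-U_YZ|^4\le\frac{64\chi}\lambda\,\mathbb E\varepsilon_Y^2 . \tag{6}$$

**Step 2: Sources that share a view.** Let $D=U_Y-U_{Y'}$. By (D2), $\mathbb E[|DZ|^2\mid Y,Y']\ge\lambda\|D\|_F^2$. Moreover,
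$$DZ=(h(Z)-U_{Y'}Z)-(h(Z)-U_YZ),$$
and the two terms have the same law. Jensen's inequality gives
$$\mathbb E\|D\|_F^4\le\lambda^{-2}\,\mathbb E|DZ|^4\le16\mathcal R/\lambda^2 .$$

**Step 3: A single isometry.** Let $F(Y)=U_Y-\mathbb EU_Y$, and put
$$x=(\mathbb E\|F\|_F^4)^{1/2},\qquad u=(\mathbb E\|D\|_F^4)^{1/2}/\gamma .$$
Applying (3) to the entries of $F$ gives $\mathbb E\|F\|_F^2\le u/2$. Applying it to $\|F\|_F^2$ and using Cauchy–Schwarz gives
$$\operatorname{Var}\|F\|_F^2\le\frac1{2\gamma}\,\mathbb E\Big[\|D\|_F^2\big(\|F(Y)\|_F+\|F(Y')\|_F\big)^2\Big]\le2ux .$$
So $x^2\le u^2/4+2ux$, and hence $x\le3u$.

Let $A$ be an isometry nearest to $\mathbb EU_Y$. Then $\|U_Y-A\|_F\le2\|F(Y)\|_F$, so
$$\mathbb E\|U_Y-A\|_F^4\le C\mathcal R/(\lambda\gamma)^2 .$$

**Step 4: Conclusion.** Minkowski's inequality over the rows of $U_Y-A$ gives
$$\mathbb E\big[|(U_Y-A)Z|^4\mid Y\big]\le\Theta^2\|U_Y-A\|_F^4.$$
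Hence
$$\mathbb E|h(Z)-AZ|^4\le8\mathcal R+C\chi^2\mathcal R/\gamma^2\le C\chi^2\mathcal R/\gamma^2 .$$
By (D1), passing to either marginal of $P$ costs a factor $b$. Combining this with (6) and (4) proves the theorem. ∎

### A.4 Proofs for Reconstruction at Stationary Points

For now assume only (1), with $\beta$ arbitrary. Define the symmetrized divergence

$$J=\mathbb E_\xi\big[\mathrm{KL}(P_\xi\|Q_\xi)+\mathrm{KL}(Q_\xi\|P_\xi)\big]=(\mathbb E_Q-\mathbb E_P)[\beta s-\kappa t]\ \ge\ \mathcal E(h) \tag{7}$$

and, for vector-valued maps $u,v$ of equal dimension, the symmetric bilinear form
$$S(u,v)=\tfrac12(\mathbb E_Q-\mathbb E_P)\big[u\cdot v'+u'\cdot v-s\,(u\cdot v+u'\cdot v')\big].$$
Writing $z$ for the identity map, we have $S(z,z)=(\mathbb E_Q-\mathbb E_P)[t-s]$. By Lemma A.1, $\mathcal L'(h;v)=2\beta S(h,v)$.

For $G\in\mathbb R^{k\times d}$ we have $S(Gh,v)=S(h,G^\top v)$. So $e=z-Gh$ satisfies

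$$\beta S(e,e)=\beta S(z,z)-\tfrac12\mathcal L'\big(h;\,2G^\top z-G^\top Gh\big). \tag{8}$$

**Lemma A.4 (Averaged Curvature).** Let $e:\mathcal Z\to\mathbb R^k$ be bounded, and let $\Pi$ be an orthogonal projection of rank $m$ in $\mathbb R^d$. Put
$$\omega=\max(|e|,|e'|)^2\max(|\Pi h|,|\Pi h'|)^2.$$
Let $\bar\omega$ be a constant with $\omega\le\bar\omega$, and set $\Omega=3\mathbb E_P\omega+\bar\omega J/2$. If $\Gamma\in\mathbb R^{d\times k}$ has independent standard Gaussian entries, then
$$\tfrac12\,\mathbb E_\Gamma\mathcal L''(h;\Pi\Gamma e)\ \le\ m\beta S(e,e)+6\beta\sqrt{\bar\omega J\Omega}+8\beta^2\Omega .$$

*Proof.* For $v=\Pi\Gamma e$ we have $\mathbb E_\Gamma\,v\cdot v'=m\,e\cdot e'$ and $\mathbb E_\Gamma|v|^2=m|e|^2$. Each $a_i$ in Lemma A.1 is a centered Gaussian of variance at most $\omega$. Thus $\mathbb E_\Gamma\dot s^2\le16\omega$, and the terms of $\ddot s/2$ that involve the $a_i$ have total expectation at most $(4+1+3)\omega$ in absolute value.

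Let $p,q$ be the densities of the laws of $(\xi,z')$ under $\mathbb E_P,\mathbb E_Q$, with respect to a common measure. Then
$$\tfrac12\,\mathbb E_\Gamma\mathcal L''\le m\beta S(e,e)+8\beta\int\omega\,|q-p|+8\beta^2\,\mathbb E_Q\omega .$$

The inequality $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$ gives $\int(\sqrt p-\sqrt q)^2\le J/4$. Since $q\le2p+2(\sqrt p-\sqrt q)^2$, it follows that
$$\mathbb E_P\omega+\mathbb E_Q\omega\le\Omega.$$
By Cauchy–Schwarz,
$$\int\omega\,|q-p|\le\Big(\frac J4\Big)^{1/2}\Big(\int\omega^2(\sqrt p+\sqrt q)^2\Big)^{1/2}\le\sqrt{\bar\omega J\Omega/2}.$$
The claim follows because $8/\sqrt2\le6$. ∎

**Proof of Theorem 4.3.** Take $A$ from Theorem 4.2 and put $r=h-Az$. Apply Lemma A.4 with
$$e=z-A^\top h=-A^\top r,\qquad \Pi=I-AA^\top,\qquad m=d-k .$$
Since $\Pi h=\Pi r$, we have $\omega\le\max(|r|,|r'|)^4\le16=:\bar\omega$. Theorem 4.2 and (7) give
$$\kappa^2\Omega\le(3R+8\kappa^2)J.$$
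As $R\ge1$, the last two terms in Lemma A.4 sum to at most $32(3R+8\kappa^2)J$. By the hypothesis on $d$, this is at most $mJ/2$.

Since $\beta=\kappa$, equation (7) gives $\beta S(z,z)=-J$. With $G=A^\top$, the perturbation in (8) has parameter $(2A,-AA^\top)$, of norm $\sqrt{5k}$. Hence
$$\beta S(e,e)\le-J+\tfrac12\sqrt{5k}\,\Delta(h).$$

The perturbation $\Pi\Gamma e$ has parameter $V=(\Pi\Gamma,-\Pi\Gamma A^\top)$, and $\mathbb E_\Gamma\|V\|_F^2=2mk$. By the definition of $\Delta(h)$,
$$-mk\,\Delta(h)\ \le\ \tfrac12\,\mathbb E_\Gamma\mathcal L''(h;\Pi\Gamma e)\ \le\ -\frac{mJ}2+\frac m2\sqrt{5k}\,\Delta(h).$$
Therefore $\mathcal E(h)\le J\le(2k+\sqrt{5k})\Delta(h)\le4k\Delta(h)$. If $\Delta(h)=0$, Theorem 4.2 shows that $h=Az$ almost everywhere. ∎

### A.5 Proof for Failure Without Overparameterization

**Proof of Theorem 4.5.** Identify $\mathbb R^2$ with $\mathbb C$. A map uniformly close to $h_0$ has the form $h(\theta)=e^{i(2\theta+u(\theta))}$ with $\|u\|_\infty$ small. We compare the two terms of (2) separately.

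*Uniformity.* The uniform law minimizes this term (Wang & Isola, 2020). We include a short proof. Let $\mathcal K(x,y)=e^{\kappa x\cdot y}/I_0(\kappa)$, let $\nu$ be any law on the circle, and let $F(x)=\int\mathcal K(x,y)\,\nu(dy)$. The kernel $\mathcal K-1$ has nonnegative Fourier coefficients, so it is positive semidefinite. Together with the arithmetic–geometric mean inequality, this gives
$$\Big(\int F^{-1/2}d\nu\Big)^2\le\iint\frac{\mathcal K(x,y)}{\sqrt{F(x)F(y)}}\,d\nu\,d\nu\le\iint\frac{\mathcal K(x,y)}{F(x)}\,d\nu\,d\nu=1 .$$
By Jensen's inequality, $\int\log F\,d\nu\ge0$. Equality holds for the uniform law, which is the law of $h_0$.

*Alignment.* A positive pair is $(\theta,\theta+\psi)$, where $\theta$ is uniform and $\psi$ is an independent von Mises angle. Let $D=u(\theta+\psi)-u(\theta)$. Then
$$\cos(2\psi+D)\le\cos2\psi-D\sin2\psi-\tfrac12D^2\cos2\psi+\tfrac16|D|^3 .$$
We have $\mathbb E[D\mid\psi]=0$ and $\mathbb E[D^2\mid\psi]=2\sum_j|\hat u_j|^2(1-\cos j\psi)$. With $q_j=\mathbb E\cos j\psi=I_{|j|}(\kappa)/I_0(\kappa)$, it follows that
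$$\mathbb E[D^2\cos2\psi]=\sum_{j\ne0}c_j|\hat u_j|^2,\qquad c_j=2q_2-q_{j+2}-q_{j-2}.$$

For $|j|\ge4$, monotonicity gives $c_j\ge q_2-q_6>0$. For $1\le|j|\le3$, the expansion $q_i=1-i^2/(2\kappa)+O(\kappa^{-2})$ at fixed $i$ gives $c_j=j^2/\kappa+O(\kappa^{-2})$. So $c_*=\inf_{j\ne0}c_j>0$ for large $\kappa$.

Also $\mathbb E|D|^3\le8\|u\|_\infty\operatorname{Var}u$. Combining the two terms,
$$\mathcal L(h)-\mathcal L(h_0)\ge\kappa\Big(\frac{c_*}2-\frac43\|u\|_\infty\Big)\operatorname{Var}u\ge0$$
when $\|u\|_\infty$ is small. Finally, $Q_z\ne P_z$ for $h_0$, so $\mathcal E(h_0)>0$. The covariance vanishes because distinct Fourier modes are orthogonal. ∎

### A.6 Proofs for the Relaxed Model

**Proof of Theorem 4.6.** We have $\partial_\beta\mathcal L=(\mathbb E_Q-\mathbb E_P)s$. Stationarity and $\bar\beta\ge\kappa$ give $(\beta-\kappa)\partial_\beta\mathcal L\le0$. By (7),
$$J=(\beta-\kappa)\,\partial_\beta\mathcal L-\kappa S(z,z)\le-\kappa S(z,z).$$

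Let $\varepsilon^2=\mathbb E_{z\sim\mu}\operatorname{Var}_{z'\sim\mu}(\beta s-\kappa t)$. Lemma A.2, together with $\mu\le e^{2\kappa}P_z$ and $W\le e^{2\kappa}$, gives
$$\varepsilon^2\le Ce^{4\kappa}(1+\bar\beta)J.$$

Let $L=\operatorname{Cov}_\mu(h,z)\operatorname{Cov}_\mu(z)^{-1}$, so that $\|L\|_{\rm op}\le\lambda^{-1/2}$, and put $e=z-(\beta/\kappa)L^\top h$. The first Bessel inequality in Step 1 of Appendix A.3 gives $\mathbb E_\mu|e|^2\le\varepsilon^2/(\kappa^2\lambda)$.

Apply Lemma A.4 with $\Pi=I$. We may take $\bar\omega=4\bar\beta^2/(\kappa^2\lambda)$, and $\mathbb E_P\omega\le2e^{2\kappa}\mathbb E_\mu|e|^2$. Thus
$$\bar\omega\le R_1,\qquad \Omega\le R_1J,\qquad\text{where }R_1=\frac{Ce^{6\kappa}(1+\bar\beta)^2}{\kappa^2\lambda}.$$
By (8) and first-order stationarity, $S(e,e)=S(z,z)\le-J/\kappa$. Second-order stationarity now gives, after division by $\beta$,
$$0\le-dJ/\kappa+(6+8\bar\beta)R_1J .$$
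The hypothesis on $d$ forces $J=0$, and so $\varepsilon=0$.

Centering $\beta s-\kappa t$ in both variables yields
$$\beta\,(h-\mathbb Eh)\cdot(h'-\mathbb Eh)=\kappa\,(z-\mathbb Ez)\cdot(z'-\mathbb Ez)\qquad\mu\otimes\mu\text{-a.e.}$$
Write $h-\mathbb Eh=L(z-\mathbb Ez)+r$, where $r$ is orthogonal to all affine functions. Project the identity onto the orthogonal complement of the affine functions in both variables. This gives $r\cdot r'=0$ almost everywhere. Hence $\|\mathbb Err^\top\|_F^2=\mathbb E(r\cdot r')^2=0$, so $r=0$. The identity then reduces to $\beta L^\top L=\kappa I$. ∎

**Proof of Theorem 4.7.** Let $s^*=h^*(z)\cdot h^*(z')$, and take $v=\Gamma h^*$ with a standard Gaussian matrix $\Gamma$. In Lemma A.1, each $a_i$ has variance one, and
$$\mathbb Ea_1a_3=\mathbb Ea_2a_4=s,\qquad \mathbb Ea_1a_4=\mathbb Ea_2a_3=s^*,\qquad \mathbb Ea_1a_2=\mathbb Ea_3a_4=ss^* .$$
Consequently
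$$\tfrac12\mathbb E_\Gamma\ddot s=(d-1)(s^*-s)-s^*(1-s^2),\qquad \tfrac12\mathbb E_\Gamma\dot s^2=(1-s^2)(1-ss^*)\le\tfrac{32}{27}.$$
Second-order stationarity implies
$$(d-1)\,\beta\,(\mathbb E_Q-\mathbb E_P)[s-s^*]\le2\beta+\tfrac{32}{27}\beta^2 .$$
On the other hand, (2) and Jensen's inequality give
$$\mathcal L(h^*)-\mathcal L(h)=-\beta\,\mathbb E_P[s^*-s]+\mathbb E_\xi\log\int e^{\beta(s^*-s)}dQ_\xi\ \ge\ -\beta(\mathbb E_Q-\mathbb E_P)[s-s^*].$$
Combining the last two displays proves the theorem. ∎

### A.7 Proofs for the Algorithmic Results

**Proof of Corollary 5.1.** We use two published results.

- Every gradient trajectory of a real-analytic function on a compact real-analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ self-map of a manifold with everywhere invertible differential, the set of points whose orbits converge to an unstable fixed point has measure zero (Lee et al., 2019). Here *unstable* means that the differential has an eigenvalue of modulus greater than one.

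The loss is real-analytic on $(\mathbb S^{d-1})^N$, so every trajectory converges. The time-one map of the flow is a diffeomorphism, and at a critical point its differential is $\exp(-\operatorname{Hess}\mathcal L)$. So for almost every initial point, the limit has a positive semidefinite Hessian. Such a limit is second-order stationary, and Theorem 4.3 applies. Since $\chi\le1/\lambda$, the threshold is bounded in terms of $k$, $\kappa$ and $\lambda$. ∎

**Proof of Theorem 5.2.**

**Step 1: Smoothness.** For $\|V\|_F\le1/4$, the vector being normalized in $f_V$ has norm at least $1/2$. The first three derivatives of log-sum-exp are bounded by universal constants as multilinear forms on $\ell^\infty$. By the chain rule, the first three derivatives in $V$ of the loss of one tuple have norm at most $\Lambda=C(1+\kappa)^3$, uniformly in $f$, $d$, $p$ and $M$. We take $\Lambda\ge4$. The same argument gives
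$$|\mathcal L'(h;v)|\le\Lambda\|v\|_\infty,\qquad |\mathcal L''(h;v)|\le\Lambda\|v\|_\infty^2.$$

**Step 2: Estimation.** Let $\zeta=\alpha^2/(24\Lambda)$. By the matrix Hoeffding inequality (Tropp, 2012), the average of $n$ independent centered symmetric $D\times D$ matrices of norm at most $2\Lambda$ has norm above $\zeta$ with probability at most $2D\exp(-cn\zeta^2/\Lambda^2)$. Apply this at each stage, conditionally on the past, to the Hessians and to the symmetric dilations of the gradients. With probability at least $1-\delta$, both estimates are accurate to within $\zeta$ in each of the first $\lfloor16\kappa\Lambda^2/\alpha^3\rfloor+1$ stages.

**Step 3: Descent.** On this event, Taylor's theorem shows that a gradient step changes the population loss by at most
$$-\frac\alpha\Lambda(\alpha-\zeta)+\frac{\alpha^2}{2\Lambda}\le-\frac{\alpha^3}{4\Lambda^2}.$$
A curvature step changes it by at most
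$$\frac{\zeta\alpha}\Lambda-\frac{(\alpha-\zeta)\alpha^2}{2\Lambda^2}+\frac{\alpha^3}{6\Lambda^2}\le-\frac{\alpha^3}{4\Lambda^2}.$$
Since $0\le\mathcal E\le4\kappa$, there are at most $16\kappa\Lambda^2/\alpha^3$ updates. At termination, the population gradient has norm at most $2\alpha$, and the population Hessian is bounded below by $-2\alpha I$.

**Step 4: Recovery.** Let $v=V_1z+V_2h$ with $\|V\|_F=1$. The residual block realizes the perturbation
$$\hat v=V_1G_\phi\,\phi(g(z))+V_2h$$
with a parameter of norm at most $B$, and $\|v-\hat v\|_\infty\le\eta$. The map $\mathcal L'$ is linear in the perturbation and $\mathcal L''$ is quadratic. The bounds of Step 1 therefore give
$$\Delta(h)\le2B^2\alpha+C\Lambda\eta.$$
Theorems 4.3 and 4.2 complete the proof. ∎
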